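# Optimal Size Bounds for Posterior Approximation via Hilbert Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many reweighted examples are needed to reproduce the posterior of a learning problem with convex losses and a log-concave prior on $\mathbf R^d$. For all $d\ge2$ and $0<\epsilon\le1$, the worst-case size of a Bayesian coreset with forward Kullback–Leibler error $\epsilon$ is $(\Theta(d)/\epsilon)^{(d-1)/2}$, with absolute constants. In particular: i) the upper bound is independent of the number of examples and needs no smoothness, boundedness or distributional assumption, ii) the lower bound already holds for logistic regression with a standard Gaussian prior, and iii) the same formula holds for total variation when $d\ge4$ and $\epsilon\le1/2$. For the reverse Kullback–Leibler divergence, no bound independent of the number of examples exists.

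## I. Introduction

Bayesian and PAC-Bayesian learners predict by averaging over a posterior whose log-density contains one term for each training example. Sampling from it is expensive when the number $N$ of examples is large. A *Bayesian coreset* [1] is a small reweighted subset of the examples with nearly the same posterior. The basic question is how small such a subset can be.

One approach approximates the total loss up to a factor $1\pm\epsilon$, uniformly in the parameters. For logistic regression this can require $\Omega(N/\log N)$ examples in constant dimension [2]. Importance sampling gives such a guarantee on bounded parameter sets [1], but the guarantee says little about the posterior. Indeed, under standard regularity conditions, importance-weighted coresets need size proportional to $N$ to keep the Kullback–Leibler (KL) error bounded [3].

A second approach is the *Hilbert coreset* of Campbell and Broderick [4], in which each loss is a vector in a Hilbert space and their sum is approximated by a sparse nonnegative combination. Douglas, Kumar and Prasanth [5] use the $L^2$ norm of a data-dependent distribution on hypotheses, and turn the approximation error into a bound on the risk of a Gibbs classifier. Their posterior is given in advance. They do not study the posterior that the coreset itself defines.

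A third approach subsamples the data and then optimizes the weights. Its KL error has been bounded for exponential families and for smooth, strongly log-concave models [6], [7]. The most general results we know are due to Campbell [3]. He shows that size $\operatorname{polylog}N$ gives bounded error as $N\to\infty$, under a subexponentiality condition and a condition that random examples align with the current residual. He also shows that, under regularity conditions, any construction needs at least $d$ examples.

These results leave open whether every log-concave model has coresets of size independent of $N$, and what the optimal size is. We settle both questions. Our contributions are the following:

- Every log-concave model has a coreset with KL error $\epsilon$ and size at most $(Cd/\epsilon)^{(d-1)/2}$. For $d\ge4$, the same coreset has total variation error $\epsilon$.

- Some logistic regression datasets require $((d-1)/(2\epsilon))^{(d-1)/2}$ examples, however the coreset is built. This raises the worst-case lower bound from $d$ to $d^{\Omega(d)}$. Exponentially many examples can be needed even when the covariates have norm $O(\sqrt d)$.

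- For the reverse KL divergence, which variational constructions minimize, no size bound depending only on $d$ and $\epsilon$ is possible.

The closest result in geometry is the quantitative Helly theorem of De Loera et al. [8], where the exponent $(d-1)/2$ arises for intersections of convex sets. That setting corresponds to losses with values in $\{0,\infty\}$, and we borrow its use of circumscribed polytopes. Functional Helly theorems [9], [10] concern pointwise minima of log-concave functions and lose dimension-dependent factors in the integral. A posterior is a product, so all $N$ examples can matter at every point. We show that this does not change the order of the answer.

## II. Problem Formulation

A *log-concave model* consists of convex functions $f_0,f_1,\dots,f_N:\mathbf R^d\to\mathbf R$ such that $e^{-F}$ is integrable, where $F:=\sum_{n=0}^Nf_n$. The prior is $\pi_0\propto e^{-f_0}$ and may be improper. For $n\ge1$, $f_n$ is the loss of the $n$th example. For weights $w\in[0,\infty)^N$, define

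$$\pi_w(\theta)\propto\exp\Big(-f_0(\theta)-\sum_{n=1}^Nw_nf_n(\theta)\Big)$$

whenever this is integrable. The full posterior $\pi$ corresponds to $w=\mathbf 1$. The *size* $\|w\|_0$ is the number of nonzero weights.

Let $m_{\rm KL}(d,\epsilon)$ be the least $m\ge1$ such that every log-concave model on $\mathbf R^d$, for every $N$, admits weights with $\|w\|_0\le m$ and $\mathrm{KL}(\pi\|\pi_w)\le\epsilon$. Define $m_{\rm TV}(d,\epsilon)$ likewise for $\mathrm{TV}(\pi,\pi_w):=\sup_E|\pi(E)-\pi_w(E)|$. Total variation error $\epsilon$ preserves the expected risk of the Gibbs classifier to within $\epsilon$, simultaneously for all data distributions and all $[0,1]$-valued test losses.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Sums over $n$ run from $1$ to $N$ unless stated otherwise.

### A. Review of the Hilbert Coresets Approach

Given a measure $\nu$ on the parameters and functions $h_n$, a Hilbert coreset is a sparse $w\ge0$ for which

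$$\Big\|\sum_n(w_n-1)h_n\Big\|^2_{L^2(\nu)}$$

is small. This is a quadratic form in the Gram matrix of the $h_n$. We take from [4], [5] the idea that such an average guarantee, for a data-dependent $\nu$, can replace a uniform one.

Two changes are needed here. The posterior depends on the exponential of the error, so we replace the square by

$$\psi(t):=e^{-t}-1+t\ge0 .$$

Also, $\pi_w$ may put mass where $\nu$ has none. To prevent this, we require the weights to satisfy some linear equations exactly.

### B. Hilbert Coresets via Constrained Rounding

The following lemma makes both changes. It is a deterministic variant of Bansal's sub-isotropic rounding [11], and the comparison of a trace with a dimension comes from that line of work in discrepancy theory.

**Lemma II.1.** *Let $\nu$ be a finite measure, let $q\in(0,1]^N$, and let $h_n$ be measurable functions with $|h_n|\le q_n/4$. Given $r$ homogeneous linear equations in $w-\mathbf 1$, there is a solution $w\ge0$ with $\|w\|_0\le\sum_nq_n+2r+2$ and*

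$$\int\psi\Big(\sum_n(w_n-1)h_n\Big)d\nu\le\int\Big[\exp\Big(4\sum_n\frac{h_n^2}{q_n}\Big)-1\Big]d\nu. \tag{1}$$

*Proof.* Put $a_n:=h_n/q_n$ and use the variables $p_n:=q_nw_n$. Let $\mathcal P$ be the set of $p\in[0,1]^N$ that satisfy the $r$ equations and $\sum p_n=\sum q_n$. It contains $q$. Define

$$\phi(p):=-\langle a,p-q\rangle+4\sum_na_n^2p_n(1-p_n),\qquad \Psi(p):=\int\big(e^{\phi(p)}-1+\langle a,p-q\rangle\big)d\nu .$$

On $\mathcal P$, the left side of (1) is at most $\Psi(p)$. Also, $\Psi(q)$ is at most the right side.

The Hessian of $\Psi$ is $U-D$, where $U:=\int e^\phi\,\nabla\phi\nabla\phi^Td\nu$ is a Gram matrix and $D$ is diagonal with $D_{nn}=8\int e^\phi a_n^2\,d\nu$. Since $|\partial_n\phi|\le|a_n|+4a_n^2\le2|a_n|$, we have $U_{nn}\le D_{nn}/2$.

For $\kappa>0$, let $p$ minimize $\Psi(p)-\kappa|p|^2$ over $\mathcal P$. Let $J:=\{n:0<p_n<1\}$, and restrict $U$ and $D':=D+2\kappa I$ to $J$. The directions supported on $J$ that preserve the equations form a space of dimension at least $|J|-r-1$. By minimality, $u^TUu\ge u^TD'u$ on this space. Thus the positive semidefinite matrix $D'^{-1/2}UD'^{-1/2}$ has at least $|J|-r-1$ eigenvalues that are at least $1$. Its trace is at most $|J|/2$, so $|J|\le2r+2$.

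At most $\sum q_n$ coordinates of $p$ equal $1$, which gives the size bound. Moreover, $\Psi(p)\le\Psi(q)+\kappa N$. A limit point as $\kappa\to0$ has both required properties. ∎

## III. Posterior Bounds via Hilbert Coresets

Our upper bound holds for every dataset.

**Theorem III.1.** *Let $d\ge2$ and $0<\epsilon\le1$. Every log-concave model on $\mathbf R^d$ admits weights $w\ge0$ such that*

$$\|w\|_0\le(Cd/\epsilon)^{(d-1)/2},\qquad \mathrm{KL}(\pi\|\pi_w)\le\epsilon .$$

*If $d\ge4$, these weights also satisfy $\mathrm{TV}(\pi,\pi_w)\le\epsilon$.*

We first normalize the losses. Since $F$ is convex and $e^{-F}$ is integrable, $F$ has bounded sublevel sets. Translate a minimizer to the origin. By the subdifferential sum rule, there are $z_n\in\partial f_n(0)$ with $\sum_{n=0}^Nz_n=0$. Set

$$g_n(\theta):=f_n(\theta)-f_n(0)-\langle z_n,\theta\rangle\ge0,\qquad G:=\sum_{n=0}^Ng_n,\qquad \Delta:=\sum_n(w_n-1)g_n .$$

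Then $\pi=e^{-G}/Z$, where $Z:=\int e^{-G}$. For $0<\beta\le1$, convexity gives $G(\beta\theta)\le\beta G(\theta)$, and hence

$$\int e^{-\beta G}\le\beta^{-d}Z. \tag{2}$$

In particular, each $g_n$ is $\pi$-integrable. The theorem reduces to the following statement.

**Lemma III.1.** *For $0<\gamma\le1/e$, there are a bounded Borel set $\Gamma$, a Borel function $\tau:\Gamma\to(0,1]$, and weights $w\ge0$ of size at most $C^d(d/\gamma)^{(d-1)/2}$, such that*

$$\sum_n(w_n-1)z_n=0,\qquad \mathbf E_\pi[1_{\Gamma^c}\Delta]=0, \tag{3}$$

$$\mathbf E_\pi[1_\Gamma\,\psi(\Delta)/\tau]\le C\gamma, \tag{4}$$

$$\mathbf E_\pi[1_{\Gamma^c}(1+e^{-\Delta})]\le C\gamma. \tag{5}$$

*If $d\ge4$, then also $\mathbf E_\pi[1_\Gamma\tau]\le C\gamma$.*

*Proof of Theorem III.1.* By (3), $\pi_w\propto e^{-\Delta}\pi$. This is integrable by (5) and the boundedness of $\Gamma$. Using $\log x\le x-1$ and then (3)–(5), we obtain

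$$\mathrm{KL}(\pi\|\pi_w)=\mathbf E_\pi\Delta+\log\mathbf E_\pi e^{-\Delta}\le\mathbf E_\pi\psi(\Delta)\le C\gamma .$$

For $0<\tau\le1$ we have $|e^{-t}-1|\le\tau+6\psi(t)/\tau$. When $|t|\le1$, this follows from $|e^{-t}-1|\le2|t|$ and $\psi(t)\ge t^2/6$. When $|t|\ge1$, it follows from $|e^{-t}-1|\le3\psi(t)$. Thus, for $d\ge4$,

$$\mathrm{TV}(\pi,\pi_w)\le\mathbf E_\pi|e^{-\Delta}-1|\le C\gamma .$$

Take $\gamma=c\epsilon$. Since $d\le2(d-1)$, the factor $C^d$ in the size can be absorbed into the base of the power. ∎

The proof of Lemma III.1 is in the appendix. The construction has four steps.

| | **Construction 1** |
|---|---|
| 1 | Cut each sublevel set $\{G\le T\}$ into dyadic shells, omitting a thin boundary layer. |
| 2 | Cut the shells into small pieces. On each piece, subtract a tangent plane from every loss. |
| 3 | Require the weights to preserve the sum of these planes, and one tangent plane of $G$ for each facet of a polytope enclosing $\{G\le T\}$. |
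| 4 | Apply Lemma II.1 to the remainders, with $d\nu=1_\Gamma\,d\pi/\tau$. |

The Hilbert coreset controls the shells, and the facet equations control the mass that $\pi_w$ places elsewhere. The next result shows that the resulting size is optimal.

**Theorem III.2.** *Let $d\ge2$, $m\ge1$, $0<\alpha<\frac{d-1}2m^{-2/(d-1)}$, and $\pi_0=N(0,I_d)$.*

*(a) There is a logistic regression dataset on which every $w\ge0$ of size at most $m$ has $\mathrm{KL}(\pi\|\pi_w)\ge\alpha$.*

*(b) For every $B<\infty$, there is a dataset with the hinge loss on which every such $w$ has $\mathrm{TV}(\pi,\pi_w)\ge1-e^{-\alpha}$ and $\mathrm{KL}(\pi_w\|\pi)\ge B$.*

Together, the two theorems give

$$\Big(\frac{d-1}{2\epsilon}\Big)^{\frac{d-1}2}\le m_{\rm KL}(d,\epsilon)\le\Big(\frac{Cd}\epsilon\Big)^{\frac{d-1}2}\qquad(d\ge2,\ 0<\epsilon\le1),$$

$$\Big(\frac{d-1}{4\epsilon}\Big)^{\frac{d-1}2}\le m_{\rm TV}(d,\epsilon)\le\Big(\frac{Cd}\epsilon\Big)^{\frac{d-1}2}\qquad(d\ge4,\ 0<\epsilon\le\tfrac12).$$

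The second line uses $-\log(1-\epsilon)\le2\epsilon$.

The datasets in part (a) have very large covariates and many repeated examples. Neither feature is needed for exponential dependence on the dimension.

**Theorem III.3.** *For all sufficiently large $d$, there is a logistic regression dataset with prior $N(0,I_d)$ and $2^{d-1}$ distinct covariates of norm at most $C\sqrt d$, on which every $w\ge0$ of size at most $e^{cd}$ has $\mathrm{KL}(\pi\|\pi_w)\ge cd$.*

We prove Theorem III.2 in the next section and Theorem III.3 in the appendix.

## IV. Hard Datasets and Tightness of Bounds

In this section $\pi_0=N(0,I_d)$, $k:=d-1$, and $L:=\sum_nf_n$. All labels are $+1$. A covariate $x$ has logistic loss $\log(1+e^{-\langle x,\theta\rangle})$ and hinge loss $(1-\langle x,\theta\rangle)_+$. Fix $\alpha'$ with $\alpha<\alpha'<\frac k2m^{-2/k}$.

### A. Choice of Halfspaces

**Lemma IV.1.** *There is a finite family of halfspaces $H_a=\{\theta:\langle u_a,\theta\rangle>b_a\}$, $a\in A$, with $b_a>0$ and the following properties. Write $K_S:=\bigcap_{a\in S}H_a$ and $K:=K_A$. Then $K$ is nonempty, its closure meets every $\partial H_a$, and $\pi_0(K_S)>e^{\alpha'}\pi_0(K)$ whenever $|S|\le m$.*

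*Proof.* For $a,y\in\mathbf R^k$, let $\ell_a(y):=\langle a,y\rangle-|a|^2/2=(|y|^2-|y-a|^2)/2$. Let $Y\sim N(0,I_k)$ and $\mathcal I_0:=\int e^{-|y|^2/2}dy$. For finite nonempty $S\subset\mathbf R^k$, define

$$\mathcal I(S):=\int e^{-\max_{a\in S}\ell_a(y)}dy=\mathcal I_0\,\mathbf E\exp\Big(\tfrac12\min_{a\in S}|Y-a|^2\Big).$$

Suppose $|S|\le m$. Let $a(Y)$ be a nearest point of $S$ to $Y$, and put $D:=\mathbf E|Y-a(Y)|^2$. With $\mathsf h$ denoting differential entropy, Shannon's rate–distortion argument gives

$$\mathsf h(Y)\le\log m+\mathsf h(Y-a(Y))\le\log m+\mathsf h(Y)+\tfrac k2\log(D/k).$$

Hence $D\ge km^{-2/k}$. By Jensen's inequality, $\mathcal I(S)\ge\mathcal I_0\exp(\frac k2m^{-2/k})$.

If $A$ contains the vectors $\pm e_i$, then $\mathcal I(A)<\infty$. Along increasing finite sets $A$ with dense union, $\mathcal I(A)\to\mathcal I_0$ by dominated convergence. We can therefore fix $A$ such that $\mathcal I(S)>e^{\alpha'}\mathcal I(A)$ whenever $1\le|S|\le m$.

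For large $t$, use the coordinates $\theta=(t+z/t,\ y/t)$ and set $H_a:=\{z>\ell_a(y)\}$. This has the stated form, with $u_a=(1,-a)$ and $b_a=t-|a|^2/(2t)>0$. The point $y=a$, $z=|a|^2/2$ lies on $\partial H_a$ and in the closure of $K$. The prior density in these coordinates is proportional to

$$\exp\big(-z-(z^2+|y|^2)/(2t^2)\big).$$

Its integral over $K_S$ increases to $\mathcal I(S)$ as $t\to\infty$. There are finitely many $S\subset A$, so one large $t$ serves all nonempty $S$. The empty set follows by inclusion. ∎

### B. Hinge Loss

*Proof of Theorem III.2(b).* Take $M$ copies of the covariate $u_a/b_a$ for each $a\in A$. As $M\to\infty$, we have $\pi(K)\to1$.

A coreset of size at most $m$ uses a set $S$ of at most $m$ types $a$. Its loss vanishes on $K_S$, whatever the weights. Hence $\pi_w(K)\le\pi_0(K)/\pi_0(K_S)<e^{-\alpha'}$. This gives the total variation bound for large $M$. By data processing,

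$$\mathrm{KL}(\pi_w\|\pi)\ge(1-e^{-\alpha'})\log\frac1{\pi(K^c)}-\log2,$$

which tends to infinity uniformly in $w$. ∎

### C. Logistic Loss

The logistic loss never vanishes, so large weights can move the effective boundary of a halfspace. The following duality bound handles all weights at once.

**Lemma IV.2.** *If a distribution $\rho$ satisfies $\mathbf E_\rho f_n\le\mathbf E_\pi f_n$ for every $n$ with $w_n>0$, then*

$$\mathrm{KL}(\pi\|\pi_w)\ge\mathrm{KL}(\pi\|\pi_0)-\mathrm{KL}(\rho\|\pi_0).$$

*Proof.* With $L_w:=\sum_nw_nf_n$, we have $\mathrm{KL}(\pi\|\pi_w)=\mathrm{KL}(\pi\|\pi_0)+\mathbf E_\pi L_w+\log\mathbf E_{\pi_0}e^{-L_w}$. By the Donsker–Varadhan inequality, the last term is at least $-\mathbf E_\rho L_w-\mathrm{KL}(\rho\|\pi_0)$. ∎

*Proof of Theorem III.2(a).* For large $s$, take $\lceil e^{sb_a}\rceil$ copies of the covariate $su_a$. Let $L_a$ be their total loss, and put $t_a:=\langle u_a,\theta\rangle-b_a$. From $\frac12\min(x,1)\le\log(1+x)\le x$ we get

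$$\tfrac12\min(e^{-st_a},e^{sb_a})\le L_a\le2e^{-st_a}. \tag{6}$$

As $s\to\infty$, the total loss $L$ tends to $0$ on $K$ and to $\infty$ outside its closure. Apply dominated convergence to $e^{-L}$ and $Le^{-L}$. This shows that $\pi\to\pi_0(\cdot\mid K)$ in total variation and that $\mathrm{KL}(\pi\|\pi_0)\to-\log\pi_0(K)$.

Choose $\kappa>0$ so small that, for all $|S|\le m$, the set $K'_S:=\{t_a>2\kappa\text{ for all }a\in S\}$ has prior mass at least $e^{\alpha'}\pi_0(K)$. Let $\rho_S:=\pi_0(\cdot\mid K_S')$. For $a\in S$, (6) gives

$$\mathbf E_{\rho_S}L_a\le2e^{-2s\kappa},\qquad \mathbf E_\pi L_a\ge\tfrac12e^{-s\kappa}\,\pi(0<t_a<\kappa).$$

The last probability has a positive limit, because $\partial H_a$ meets the closure of $K$. So, for large $s$, Lemma IV.2 applies to every $S$ with $|S|\le m$ and every $w$ that uses only types in $S$. It gives $\mathrm{KL}(\pi\|\pi_w)\ge\alpha'-o(1)\ge\alpha$, uniformly in $w$. ∎

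## V. Conclusions

Convexity alone guarantees Bayesian coresets of size independent of the number of examples. The worst-case size is $(\Theta(d)/\epsilon)^{(d-1)/2}$, and logistic regression attains it. Any guarantee that is polynomial in the dimension must therefore rest on further assumptions. So must any guarantee for the reverse KL divergence that is independent of $N$.

Two questions remain. Our upper bound is an existence theorem, and we have not bounded the cost of computing the weights. For total variation in dimensions $2$ and $3$, Pinsker's inequality gives a size independent of $N$, but we have not determined the optimal dependence on $\epsilon$.

## Appendix

### A. Proof of Lemma III.1

For a convex body $K$ with centroid $o$ and $t>0$, write $K[t]:=o+t(K-o)$. Set $K[0]:=\emptyset$. We use one result from convex geometry. See also [13] for the version of part (ii) that counts vertices.

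**Theorem A.1** (Arya, da Fonseca and Mount [12]). *Let $K\subset\mathbf R^d$ be a convex body and let $0<\eta\le1/2$.*

*(i) $K$ is covered by at most $C^d\eta^{-(d-1)/2}$ centrally symmetric convex bodies, each of which lies in $K[1+\eta]$ after being doubled about its center.*

*(ii) There is a polytope $Q$ with at most $C^d\eta^{-(d-1)/2}$ facets such that $K\subset Q\subset K[1+\eta]$.*

We also need control of the total volume of a covering. This follows from the standard packing argument for Macbeath regions [14].

**Lemma A.1.** *Let $0<\eta\le1/2$ and $E:=K[1-\eta]\setminus K[1-2\eta]$. Put $B_x:=(K-x)\cap(x-K)$, so that $x+B_x\subset K$. There is a set $X\subset E$ with*

$$E\subset\bigcup_{x\in X}(x+\tfrac13B_x),\qquad |X|\le C^d\eta^{-(d-1)/2},\qquad\sum_{x\in X}\operatorname{vol}B_x\le3d\,8^d\eta\operatorname{vol}K .$$

*Proof.* Place the centroid at the origin. Consider sets $X\subset E$ for which the bodies $x+B_x/8$ are pairwise disjoint.

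Apply Theorem A.1(i) to $K[1-\eta]$. Each covering body has the form $b+D$, with $D=-D$ and $b+2D\subset K$. If $x\in b+D$, then $D\subset B_x$. The sets $x+D/8$ for $x\in X\cap(b+D)$ are therefore disjoint subsets of $b+\frac98D$, and there are at most $9^d$ of them. This bounds $|X|$. Take $X$ maximal.

For $y\in E$, maximality gives $x\in X$ and a point $z=x+a/8\in y+B_y/8$ with $a\in B_x$. Clearly $\frac78B_y\subset B_z$. For $v\in B_z$,

$$x\pm\tfrac89v=\tfrac89(z\pm v)+\tfrac19(x-a)\in K,$$

so $B_z\subset\frac98B_x$. Hence $B_y\subset\frac97B_x$ and $y-x\in(\frac18+\frac9{56})B_x\subset\frac13B_x$. This proves the covering property.

Finally, let $\|\cdot\|_K$ be the gauge of $K$, and let $z=x+a/8$ with $x\in X$ and $a\in B_x$. The identity $x=\frac89z+\frac19(x-a)$ gives $1-\|z\|_K\le\frac98(1-\|x\|_K)\le3\eta$. The disjoint bodies $x+B_x/8$ thus lie in a subset of $K$ of volume at most $3d\eta\operatorname{vol}K$. ∎

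The next lemma linearizes the losses inside one covering body. Matching linear parts exactly on small cells and rounding the rest is an idea from the approximation of zonoids [15], [16].

**Lemma A.2.** *Let $B=-B$ be a convex body and let $R\ge1$. Suppose $H:=\sum_ng_n\le T$ on $x+B$. Then there are numbers $M_n\ge0$, functions $h_n$ on $x+B/3$, and a partition of $x+B/3$ into at most $(32R)^d$ Borel pieces, such that each $g_n-h_n$ is affine on each piece and*

$$0\le h_n\le\frac{M_n}R,\qquad\sum_nM_n\le4^dT,\qquad\int_{x+B/3}\sum_nh_n\le\frac{2^dT}{R^2}\operatorname{vol}B .$$

*Proof.* We may take $x=0$, since we use only that the $g_n$ are convex and nonnegative. Let $\|\cdot\|$ be the norm with unit ball $B$, and let $M_n:=\max_{3B/4}g_n$. For $\theta\in\frac34B$, Jensen's inequality on $\theta+B/4$ bounds $g_n(\theta)$ by $4^d$ times the average of $g_n$ over $B$. Thus $\sum_nM_n\le4^dT$. On $\frac58B$, the subgradients of $g_n$ have dual norm at most $8M_n$, and those of $H$ have dual norm at most $8T$.

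Put $s:=1/(32R)$. A maximal $s$-separated set $\{b_j\}\subset B/3$ has at most $(1+2/(3s))^d\le s^{-d}$ points. Partition $B/3$ into pieces $P_j\subset b_j+sB$. For points $y_j\in b_j+sB$ and subgradients $\zeta_{nj}\in\partial g_n(y_j)$, define

$$h_n(\theta):=g_n(\theta)-g_n(y_j)-\langle\zeta_{nj},\theta-y_j\rangle\qquad(\theta\in P_j).$$

Since $\|\theta-y_j\|\le2s$, we have $0\le h_n\le32sM_n=M_n/R$.

It remains to choose the $y_j$. Let $H_u(\theta):=H(\theta)-2H(\theta+u)+H(\theta+2u)\ge0$. The subgradient inequality gives $\sum_nh_n(\theta)\le H_{y_j-\theta}(\theta)$ on $P_j$. Average this over $y_j$ uniform in $b_j+sB$, and enlarge the range of $y_j-\theta$ to $2sB$. It follows that some choice of the $y_j$ satisfies

$$\int_{B/3}\sum_nh_n\le2^d\sup_{\|u\|\le2s}\int_{B/3}H_u .$$

The function $\chi(\theta):=\min\{1,(3-6\|\theta\|)_+\}$ is $6$-Lipschitz, equals $1$ on $B/3$, and vanishes outside $B/2$. By a change of variables,

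$$\int_{B/3}H_u\le\int\chi H_u=\int\big(\chi(\theta-u)-\chi(\theta)\big)\big(H(\theta+u)-H(\theta)\big)d\theta .$$

Since $\|u\|\le1/16$, both $\theta$ and $\theta+u$ lie in $\frac58B$ wherever the last integrand is nonzero. The integral is therefore at most $48T\|u\|^2\operatorname{vol}B\le TR^{-2}\operatorname{vol}B$. ∎

We now prove Lemma III.1.

**Step 1: Levels and shells.** Let $T_*:=\lfloor4d\log(1/\gamma)\rfloor\ge4d$. For $T=1,\dots,T_*$, define

$$K_T:=\{G\le T\},\qquad \delta_T:=\frac\gamma d\,e^{T/(4d)}\le\frac1d .$$

Each $K_T$ is a convex body with the origin in its interior. Set $K_0:=\emptyset$. With $\beta:=1-1/(4d)$, inequality (2) gives

$$\sum_Te^{-T}\delta_T\operatorname{vol}K_T=\frac\gamma d\sum_Te^{-\beta T}\operatorname{vol}K_T\le\frac\gamma d\cdot\frac{\int e^{-\beta G}}{1-e^{-\beta}}\le\frac{3\gamma Z}d. \tag{7}$$

For each $\eta\in\{\frac12,\frac14,\dots\}$ with $\eta\ge\delta_T$, put

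$$E_{T,\eta}:=K_T[1-\eta]\setminus K_T[1-2\eta],\qquad\Gamma_{T,\eta}:=E_{T,\eta}\setminus K_{T-1}.$$

The sets $\Gamma_{T,\eta}$ are disjoint, and $G\ge T-1$ on $\Gamma_{T,\eta}$. Let $\Gamma$ be their union. It contains $K_T[1-2\delta_T]\setminus K_{T-1}$ for every $T$.

To each pair $(T,\eta)$ attach the parameters

$$v:=\Big(\frac{\delta_T}\eta\Big)^{9/8},\qquad\tau:=\begin{cases}1,&d=2,3,\\ v,&d\ge4,\end{cases}\qquad R:=(\tau v)^{-1/(d+3)},\qquad\lambda:=12d\,16^d\,TR^d .$$

This defines the function $\tau$ on $\Gamma$. For each $T$, summing a geometric series gives

$$\sum_\eta v\eta=\delta_T\sum_\eta(\delta_T/\eta)^{1/8}\le C\delta_T. \tag{8}$$

Cover $E_{T,\eta}$ as in Lemma A.1, and call the covering bodies $x+B_x/3$ *cells*. Apply Lemma A.2 to each cell with the corresponding $T$ and $R$. Assign each point of $\Gamma_{T,\eta}$ to the first cell of this covering that contains it. This defines the functions $h_n$ on all of $\Gamma$.

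**Step 2: Linear equations.** We impose three groups of homogeneous equations on $w-\mathbf 1$. The first group consists of the $d+1$ equations (3).

The second group has $d+1$ equations for each piece of each cell. They state that the affine function $\sum_n(w_n-1)(g_n-h_n)$ vanishes on the piece. Consequently,

$$\Delta=\sum_n(w_n-1)h_n\quad\text{on }\Gamma. \tag{9}$$

For the third group, take polytopes $Q_T$ with $K_T\subset Q_T\subset K_T[1+\delta_T]$ from Theorem A.1(ii). For a facet with outer normal $u$, let $y$ maximize $\langle u,\cdot\rangle$ over $K_T$. Then $G(y)=T>\min G$, so the Karush–Kuhn–Tucker conditions give $\mu u\in\partial G(y)$ for some $\mu>0$. Write $\mu u=\sum_{n=0}^N\zeta_n$ with $\zeta_n\in\partial g_n(y)$, and impose the $d+1$ equations

$$\sum_n(w_n-1)g_n(y)=0,\qquad\sum_n(w_n-1)\zeta_n=0 .$$

Let $G_w:=G+\Delta=g_0+\sum_nw_ng_n$. For $w\ge0$, this function is convex, nonnegative and zero at the origin. Summing the subgradient inequalities gives $G_w(\theta)\ge T+\mu\langle u,\theta-y\rangle$. Since we impose these equations for every facet,

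$$G_w\ge T\quad\text{outside the interior of }Q_T. \tag{10}$$

**Step 3: Error on $\Gamma$.** Set

$$q_n:=\min\Big\{1,\ \frac1N+\sum_{\text{cells}}\lambda M_n\Big\},$$

where $\lambda$ and $M_n$ depend on the cell. Fix $w_n=1$ whenever $q_n=1$. For the other indices, $h_n/q_n\le1/(\lambda R)\le1/4$ on $\Gamma_{T,\eta}$. On that set we therefore have

$$V:=4\sum_{n:\,q_n<1}\frac{h_n^2}{q_n}\le\frac4{\lambda R}\sum_nh_n\le\frac{4^{d+1}T}{\lambda R^2}\le1 .$$

The integral bound of Lemma A.2 and the volume bound of Lemma A.1 give

$$\int_{\Gamma_{T,\eta}}V\le\frac4{\lambda R}\cdot\frac{2^dT}{R^2}\cdot3d\,8^d\eta\operatorname{vol}K_T=\tau v\eta\operatorname{vol}K_T .$$

Apply Lemma II.1 to the indices with $q_n<1$, the equations of Step 2, and $d\nu=1_\Gamma\,d\pi/\tau$. Use (9) and $e^V-1\le2V$, followed by (8) and (7). The resulting weights satisfy

$$\mathbf E_\pi[1_\Gamma\psi(\Delta)/\tau]\le\frac2Z\sum_Te^{1-T}\operatorname{vol}K_T\sum_\eta v\eta\le C\gamma .$$

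This is (4). If $d\ge4$, then $\tau=v$. Since $\operatorname{vol}E_{T,\eta}\le d\eta\operatorname{vol}K_T$, we also get

$$\mathbf E_\pi[1_\Gamma\tau]\le\frac dZ\sum_Te^{1-T}\operatorname{vol}K_T\sum_\eta v\eta\le C\gamma .$$

**Step 4: Mass outside $\Gamma$.** Put $Q:=Q_{T_*}$. For $\theta\in Q\setminus\Gamma$, let $T$ be least with $\theta\in Q_T$. Then $\theta\notin K_{T-1}$, and $G_w(\theta)\ge T-1$ by (10), or by nonnegativity if $T=1$. Since $\theta\notin\Gamma$, it lies in $K_T[1+\delta_T]\setminus K_T[1-2\delta_T]$. This set has volume at most $4d\delta_T\operatorname{vol}K_T$, because $d\delta_T\le1$. By (7),

$$\int_{Q\setminus\Gamma}e^{-G_w}\le4d\sum_Te^{1-T}\delta_T\operatorname{vol}K_T\le C\gamma Z .$$

Outside $Q$, convexity and (10) give $G_w(\theta)\ge T_*\|\theta\|_Q$, where the gauge is taken about the origin. Using $t^{d-1}\le e^{(d-1)(t-1)}$ and $T_*\ge4d$, we get

$$\int_{Q^c}e^{-G_w}\le\operatorname{vol}Q\int_1^\infty d\cdot t^{d-1}e^{-T_*t}\,dt\le e^{-T_*}\operatorname{vol}Q .$$

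By (2) with $\beta=1/2$, we have $\operatorname{vol}Q\le e\operatorname{vol}K_{T_*}\le2^de^{1+T_*/2}Z$. The integral over $Q^c$ is thus at most $e^{3/2}(2\gamma^2)^dZ\le C\gamma Z$.

This proves $\mathbf E_\pi[1_{\Gamma^c}e^{-\Delta}]\le C\gamma$. The argument also applies to $w=\mathbf 1$, which satisfies all the equations, so $\pi(\Gamma^c)\le C\gamma$. Together these give (5).

**Step 5: Size.** The size is at most $\sum_nq_n+2r+2$, where $r$ is the number of equations. Each cell contributes at most $4^dT\lambda$ to $\sum_nq_n$, and at most $(d+1)(32R)^d$ to $r$. The pair $(T,\eta)$ therefore contributes at most

$$C^dT^2\eta^{-(d-1)/2}R^d=C^dT^2\delta_T^{-(d-1)/2}(\delta_T/\eta)^{\omega},$$

where

$$\omega=\frac{d-1}2-\frac{9d}{8(d+3)}\quad(d=2,3),\qquad\omega=\frac{d-1}2-\frac{9d}{4(d+3)}\quad(d\ge4).$$

In every case $\omega\ge1/20$, so the sum over $\eta$ is geometric. The facets of $Q_T$ add at most $C^d\delta_T^{-(d-1)/2}$ equations. Since $(d-1)/(8d)\ge1/16$, we conclude that

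$$\|w\|_0\le C^d\sum_TT^2\delta_T^{-(d-1)/2}\le C^d\Big(\frac d\gamma\Big)^{\frac{d-1}2}\sum_{T\ge1}T^2e^{-T/16}\le C^d\Big(\frac d\gamma\Big)^{\frac{d-1}2}.$$

This completes the proof of Lemma III.1. ∎

### B. Proof of Theorem III.3

Let $k:=d-1$, $\Lambda:=e^{12}$ and $s:=22\Lambda\sqrt k$. Write $\theta=(\theta_1,\theta')$. For each $u\in\{\pm k^{-1/2}\}^k$, take one covariate $s(1,u)$ with label $+1$ and logistic loss $f_u$. Let $L:=\sum_uf_u$.

For a nonempty set $S$ of examples, put $b:=\sqrt{2\log(2|S|)}$ and $a:=b+2k/s$. Let $\rho_S$ be the prior conditioned on the two events

$$\{\theta_1\ge a\}\qquad\text{and}\qquad\{\langle u,\theta'\rangle\ge-b\text{ for all }u\in S\}.$$

These events are independent. The first has probability at least the standard normal density at $a+1$. The second has probability at least $1/2$, by a union bound. Hence

$$\mathrm{KL}(\rho_S\|\pi_0)\le\tfrac12(a+1)^2+2,\qquad \mathbf E_{\rho_S}f_u\le e^{-2k}\quad(u\in S). \tag{11}$$

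The posterior minimizes $\mathbf E_\rho L+\mathrm{KL}(\rho\|\pi_0)$ over $\rho$. Compare it with $\rho_S$ for the whole dataset, where $a+1\le4\sqrt k$. This gives

$$\mathbf E_\pi L+\mathrm{KL}(\pi\|\pi_0)\le11k .$$

Since $\mathbf E_{\pi_0}e^{-\Lambda\|\theta'\|_1}\le\Lambda^{-k}=e^{-12k}$, the Donsker–Varadhan inequality gives $\mathbf E_\pi\|\theta'\|_1\ge k/\Lambda$. Also, $L\ge\max_uf_u\ge s(\|\theta'\|_1/\sqrt k-\theta_1)$. Therefore

$$\mu:=\mathbf E_\pi\theta_1\ge\frac{\sqrt k}\Lambda-\frac{11k}s=\frac{\sqrt k}{2\Lambda}.$$

Applying Donsker–Varadhan to the function $\mu\theta_1$ yields $\mathrm{KL}(\pi\|\pi_0)\ge\mu^2/2\ge k/(8\Lambda^2)$.

Integration by parts and the inequality $-\partial_1f_u\le sf_u$ give $\mu=-\mathbf E_\pi\partial_1L\le s\,\mathbf E_\pi L$. All the $f_u$ have the same posterior mean, by symmetry. So, for large $k$,

$$\mathbf E_\pi f_u\ge\frac{2^{-k}}{44\Lambda^2}\ge e^{-2k}.$$

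By (11), Lemma IV.2 now applies with $\rho_S$ to every $w$ supported in $S$. If $2|S|\le\exp(k/(242\Lambda^2))$, then $a\le2\sqrt k/(11\Lambda)$. For large $k$ it follows that

$$\mathrm{KL}(\pi\|\pi_w)\ge\frac k{8\Lambda^2}-\frac12\Big(\frac{2\sqrt k}{11\Lambda}+1\Big)^2-2\ge\frac k{10\Lambda^2}.$$

This proves the theorem. ∎

## References

[1] J. Huggins, T. Campbell, and T. Broderick, "Coresets for scalable Bayesian logistic regression," *NeurIPS*, 2016.

[2] A. Munteanu, C. Schwiegelshohn, C. Sohler, and D. Woodruff, "On coresets for logistic regression," *NeurIPS*, 2018.

[3] T. Campbell, "General bounds on the quality of Bayesian coresets," *NeurIPS*, 2024.

[4] T. Campbell and T. Broderick, "Automated scalable Bayesian inference via Hilbert coresets," *JMLR*, 2019.

[5] S. Douglas, P. Kumar, and R. K. Prasanth, "Risk bounds for learning via Hilbert coresets," arXiv:2103.15569, 2021.

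[6] N. Chen, Z. Xu, and T. Campbell, "Bayesian inference via sparse Hamiltonian flows," *NeurIPS*, 2022.

[7] C. Naik, J. Rousseau, and T. Campbell, "Fast Bayesian coresets via subsampling and quasi-Newton refinement," *NeurIPS*, 2022.

[8] J. De Loera, R. La Haye, D. Rolnick, and P. Soberón, "Quantitative combinatorial geometry for continuous parameters," *Discrete Comput. Geom.*, 2017.

[9] G. Ivanov and M. Naszódi, "Functional John ellipsoids," *J. Funct. Anal.*, 2022.

[10] O. Friedland, "Variational sparsification, functional Helly theorems, and distance to the cube," arXiv:2610.36917, 2026.

[11] N. Bansal, "On a generalization of iterated and randomized rounding," *STOC*, 2019.

[12] S. Arya, G. da Fonseca, and D. Mount, "Economical convex coverings and applications," *SIAM J. Comput.*, 2024.

[13] M. Naszódi, F. Nazarov, and D. Ryabogin, "Fine approximation of convex bodies by polytopes," *Amer. J. Math.*, 2020.

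[14] G. Ewald, D. Larman, and C. Rogers, "The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space," *Mathematika*, 1970.

[15] J. Bourgain and J. Lindenstrauss, "Distribution of points on spheres and approximation by zonotopes," *Israel J. Math.*, 1988.

[16] J. Matoušek, "Improved upper bounds for approximation by zonotopes," *Acta Math.*, 1996.
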